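# Sharp universal approximation thresholds for Gaussian RBF networks with randomly sampled centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Chen [Convex incremental extreme learning machine, Neurocomputing 70 (2007) 3056–3062] left open whether Lowe's radial basis function (RBF) network, whose centers are drawn from the data and share one width set by their spread, is a universal approximator. This paper answers the question for Gaussian nodes with unrestricted output weights. Let the input distribution be $s$-dimensional, in a sense that covers bounded densities on compact sets and manifolds as well as regular fractals, and let the width $\sigma_n$ of the $n$ nodes tend to zero. We prove that the network is universal in mean square if and only if $n\sigma_n^s\to\infty$. With the textbook width rule, Lowe's network is therefore universal exactly when $s<2$. For $s=2$ it misses a fixed fraction of every target, and for $s>2$ its best approximation to every target tends to zero. On open subsets of $\mathbf R^d$, tuning the centers does not lower the threshold. For uniform approximation on a cube, with a density bounded above and below, the threshold is $n\sigma_n^d\asymp\sqrt{\log n}$, well below the order $\log n$ at which the nodes cover the cube.

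*Keywords:* Radial basis function networks; Random hidden nodes; Universal approximation; Intrinsic dimension; Saturation

## 1. Introduction

A Gaussian RBF network with $n$ hidden nodes of common width $\sigma$ computes

$$v(x)=\sum_{j=1}^n\beta_j\,G\Big(\frac{x-a_j}{\sigma}\Big),\qquad G(x)=e^{-|x|^2},\quad x,a_j\in\mathbf R^d,\ \beta_j\in\mathbf R. \tag{1}$$

Such networks are universal approximators when their parameters are adjustable [20], and the width may even be fixed in advance [10]. There are two well-known ways to avoid adjusting the hidden layer.

(1) *Random hidden nodes.* The extreme learning machine draws the center and the width of each node independently of the data [8].

(2) *Centers sampled from the data.* Broomhead and Lowe [3,14] select the centers from the training inputs, and a single width is set according to their spread. The textbook form of this rule [7, Chapter 5] is

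$$\sigma=D_n/\sqrt n,\qquad D_n=\max_{i,j\le n}|a_i-a_j|, \tag{2}$$

which corresponds to a standard deviation of $D_n/\sqrt{2n}$.

Comparing the two, Huang and Chen [8, Remark 5] state that the universal approximation capability of the second is an open question. Results for a fixed kernel, such as those on Nyström sampling [21], do not decide it, because the nodes change with $n$. Results for normalized RBF networks [22] concern a different model, and the evidence in [1] that the choice of width matters is experimental. Proving failure is the harder direction. Gaussians have unbounded support, so large output weights of opposite signs can act far from every center.

This paper determines when (1) with sampled centers is universal for $s$-dimensional data (Definition 2.1). The condition is $n\sigma_n^s\to\infty$, so rule (2) has critical dimension two. Section 3 shows that tuned centers obey the same condition on open sets. It also shows that the action at a distance is real: on a cube, uniform approximation succeeds even when the centers leave holes much larger than the width.

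## 2. Universal approximation with sampled centers

Let $\mu$ be a probability measure with compact support $X\subset\mathbf R^d$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The centers $a_1,a_2,\dots$ are independent samples from $\mu$. Balls $B(x,r)$ are closed. The positive constants $c,C$ may change from line to line and depend only on $d$ unless stated otherwise.

Fix a deterministic sequence $\sigma_n\to0$. The actual width $\hat\sigma_n$ may depend on the centers and the target, provided that $\sigma_n/2\le\hat\sigma_n\le\sigma_n$ for all large $n$. Let $V_n$ be the space of networks (1) with centers $a_1,\dots,a_n$ and width $\hat\sigma_n$. For $f\in L^2(\mu)$, let $f_n$ be the orthogonal projection of $f$ onto $V_n$, and put $e_n=f-f_n$.

**Definition 2.1.** The measure $\mu$ is *$s$-dimensional*, $0<s\le d$, if for some $C_0$

$$\mu(B(x,r))\le C_0r^s\quad\text{for all }x\in\mathbf R^d,\ r>0, \tag{3}$$

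and $\liminf_{r\to0}r^{-s}\mu(B(x,r))>0$ for $\mu$-almost every $x$.

Examples are bounded densities on $\mathbf R^d$ (with $s=d$), bounded densities on compact $s$-dimensional $C^1$ submanifolds, and the natural measures of self-similar sets with the open set condition.

**Definition 2.2.** The network is *universal* if, with probability one, $\|e_n\|\to0$ for every $f\in L^2(\mu)$.

**Remark 1.** Centers picked at random, without replacement, from independent training inputs are independent samples from $\mu$. Since $f_n$ is the best element of $V_n$, lower bounds on $\|e_n\|$ apply to every method of computing the output weights.

**Theorem 2.1.** *Each of the following holds with probability one, simultaneously for all $f\in L^2(\mu)$.*

(a) *If $n\mu(B(x,\sigma_n))\to\infty$ in $\mu$-measure, then $\|e_n\|\to0$.*

(b) *If (3) holds and $C_0n\sigma_n^s\le\rho$ for all $n$ in an infinite set $\mathcal N$, then $\liminf_{n\in\mathcal N}\|e_n\|\ge\varepsilon\|f\|$, where $\varepsilon=\varepsilon(d,s,\rho)>0$.*

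(c) *If (3) holds and $n\sigma_n^s\to0$, then $\|f_n\|\to0$.*

*In particular, for $s$-dimensional $\mu$ the network is universal if and only if $n\sigma_n^s\to\infty$.*

We use two standard facts. The maximal function

$$Mv(x)=\sup_{t>0}\frac1{\mu(B(x,t))}\int_{B(x,t)}|v|\,d\mu$$

satisfies $\|Mv\|\le C_M\|v\|$ with $C_M=C_M(d)$ [16, Theorem 2.19]. If a function of $n$ independent variables changes by at most $b$ when one variable changes, then it deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/(nb^2))$ (McDiarmid's inequality [18]).

The proof rests on four deterministic lemmas. For points $a_1,\dots,a_N$ write $\mathbf G=(G(a_i-a_j))_{i,j}$ and $S_\beta(\xi)=\sum_j\beta_je^{\mathrm i\xi\cdot a_j}$. Then

$$\beta^T\mathbf G\beta=\int|S_\beta(\xi)|^2\gamma(\xi)\,d\xi,\qquad\gamma(\xi)=(4\pi)^{-d/2}e^{-|\xi|^2/4}. \tag{4}$$

**Lemma 2.1.** *Let $|\beta_i|=\max_j|\beta_j|$ and $0<\delta\le1/2$. Suppose that $|a_j-a_i|\ge\delta$ for $j\ne i$, and that $B(a_i,r)$ contains at most $kr^{d+1}$ of the points for every $r\ge1$. Then, with $m=Ck\log(1/\delta)$,*

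$$|\beta_i|\le e^m\|S_\beta\|_{L^2(B(0,m))}. \tag{5}$$

*If the two geometric conditions hold for every $i$, the least eigenvalue of $\mathbf G$ is at least $e^{-Cm^2}/N$.*

**Proof.** Take $a_i=0$. For an integer $q\ge k+d+2$ put

$$\psi(y)=\Big(\frac{\sin(e|y|)}{e|y|}\Big)^q\prod_{0<|a_j|\le1}\Big(1-\frac{y\cdot a_j}{|a_j|^2}\Big).$$

Then $\psi(0)=1$, and $\psi$ vanishes at the other points in the unit ball. We have $|\psi|\le(2/\delta)^k$ in that ball, and $|\psi(y)|\le e^{-q}(2/\delta)^k|y|^{-d-2}$ outside it. Since $\sum_{|a_j|>1}|a_j|^{-d-2}\le Ck$, some $q\le Ck\log(1/\delta)$ gives $\sum_{j\ne i}|\psi(a_j)|\le1/2$ and $\|\psi\|_{L^2(\mathbf R^d)}\le e^q$.

By the Paley–Wiener theorem, $\psi$ has spectrum in $B(0,eq)$. Fourier inversion and the Cauchy–Schwarz inequality give

$$|\beta_i|/2\le\Big|\sum_j\beta_j\psi(a_j)\Big|\le e^q\|S_\beta\|_{L^2(B(0,eq))}.$$

This proves (5). The eigenvalue bound follows from (4) and $|\beta_i|^2\ge|\beta|^2/N$. □

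The next lemma is the main tool. It says that the inverse of a Gaussian matrix remains local even when the matrix is very badly conditioned.

**Lemma 2.2.** *Suppose that every unit ball contains at most $k$ of the points, and that $\mathbf G+\epsilon I\succeq\lambda I$, where $\epsilon\ge0$ and $0<\lambda\le1$. Then*

$$\big|(\mathbf G+\epsilon I)^{-1}_{ij}\big|\le\frac4\lambda\exp\Big(-\frac{c\,|a_i-a_j|}{\sqrt{\log(2k/\lambda)}}\Big). \tag{6}$$

**Proof.** For $t\in\mathbf R^d$ let $\mathbf D=\operatorname{diag}(e^{2t\cdot a_j})$. The entries of $\mathbf D\mathbf G\mathbf D^{-1}$ are $e^{|t|^2}G(a_i-a_j-t)$. Hence, for real $\beta$,

$$\beta^T\mathbf D\mathbf G\mathbf D^{-1}\beta=e^{|t|^2}\int|S_\beta(\xi)|^2\cos(\xi\cdot t)\,\gamma(\xi)\,d\xi .$$

We have $\cos(\xi\cdot t)\ge\frac12-\frac32\mathbf 1_{\{|\xi|>1/|t|\}}$. Also, by Schur's test,

$$\int_{|\xi|>1/|t|}|S_\beta|^2\gamma\le2^{d/2}e^{-1/(8|t|^2)}\sum_{i,j}\beta_i\beta_je^{-2|a_i-a_j|^2}\le Ck\,e^{-1/(8|t|^2)}|\beta|^2 .$$

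Take $|t|=c/\sqrt{\log(2k/\lambda)}$, with $c$ so small that the last expression is at most $\lambda|\beta|^2/12$ and $e^{|t|^2}\le2$. Then

$$\beta^T\mathbf D(\mathbf G+\epsilon I)\mathbf D^{-1}\beta\ge\tfrac12\beta^T(\mathbf G+\epsilon I)\beta-\tfrac\lambda4|\beta|^2\ge\tfrac\lambda4|\beta|^2 .$$

Thus $\mathbf D(\mathbf G+\epsilon I)^{-1}\mathbf D^{-1}$ has norm at most $4/\lambda$. Its $(i,j)$ entry, with $t$ pointing along $a_i-a_j$, gives (6). □

**Lemma 2.3.** *For every $\eta>0$ there are $\delta,K>0$, depending only on $\eta$ and $d$, with the following property. Let $A\subset\mathbf R^d$ be finite, let $\sigma>0$, and let $f$ be Lipschitz with $|f|\le1$. There is a network $v$ of width $\sigma$, with centers in a $\delta\sigma$-separated subset of $A$ and weights bounded by $K$, such that $|v|\le K$ everywhere and*

$$|v(x)-f(x)|\le\eta+K\sigma\operatorname{Lip}(f)\quad\text{whenever }\operatorname{dist}(x,A)\le\delta\sigma .$$

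**Proof.** Rescale so that $\sigma=1$. Let $\delta$ be small, put $\tau=\log(1/\delta)$, and let $\{a_j\}$ be a maximal $\delta$-separated subset of $A$. For a function $u$ define

$$Ju=\sum_ju(a_j)L_j,\qquad L_j(x)=\sum_iG(x-a_i)(\mathbf G+\delta^2I)^{-1}_{ij}.$$

Apply Lemma 2.2 with $k=C\delta^{-d}$ and $\lambda=\delta^2$. It shows that the weights $b_j$ of the network $J1$ are bounded in terms of $\delta$ and $d$, and that

$$|L_j(x)|\le C\delta^{-d-2}e^{-c|x-a_j|/\sqrt\tau}.$$

Fix $x$ with $\operatorname{dist}(x,A)\le\delta$ and choose $a_i$ within $2\delta$ of $x$. Put $u=\pi^{-d/2}G*\mathbf 1_{B(x,2\tau^2)}$. Then $0\le u\le1$, and $1-u\le Ce^{-\tau^4/2}$ on $B(x,\tau^2)$. Consequently

$$|J(1-u)(x)|\le\delta^{-C}e^{-c\tau^{3/2}}\le\delta .$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $G$. We have $\|u\|_{\mathcal H}\le C\tau^d$. The function $Ju$ minimizes $\sum_j(g(a_j)-u(a_j))^2+\delta^2\|g\|_{\mathcal H}^2$ over $g\in\mathcal H$. Comparison with $g=u$ gives

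$$|Ju(a_i)-u(a_i)|\le\delta\|u\|_{\mathcal H},\qquad\|Ju\|_{\mathcal H}\le\|u\|_{\mathcal H}.$$

Every $g\in\mathcal H$ is $\sqrt2\|g\|_{\mathcal H}$-Lipschitz. Altogether $|J1(x)-1|\le C\delta\tau^d$, which is at most $\eta$ for small $\delta$.

Finally take $v=\sum_jb_jf(a_j)G(\cdot-a_j)$. The weights are bounded and the centers are separated, so $|v|\le K$ and $|v-f\cdot J1|\le K\operatorname{Lip}(f)$. □

For the converse we need holes whose surroundings are not too crowded. Let $\nu$ be a multiple of $\mu$ with $\nu(B(y,r))\le\rho r^s$ for all $y,r$, and put $r_\ell=\exp(-\log^9\ell)$.

**Definition 2.3.** A point $x$ is *regular at scale $\ell$* if the centers in $B(x,\ell)$ satisfy three conditions:

(i) no unit ball contains more than $\log^2\ell$ of them;

(ii) their mutual distances are at least $\exp(-\log^2\ell)$;

(iii) each of them has $\nu(B(a_j,r_\ell))\ge r_\ell^{2d}$.

A point $x\in X$ is an *$R$-hole* if $B(x,R)$ contains no center and $x$ is regular at every integer scale $\ell\ge R$.

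**Lemma 2.4.** *Let $R\ge R_0(d,\rho)$ and let $x$ be an $R$-hole. Then every network $v$ with these centers and a width in $[1/2,1]$ satisfies $|v(x)|\le e^{-R^2/2}Mv(x)$.*

**Proof.** Take $x=0$. By (i), $B(0,t)$ contains at most $Ct^{d+1}$ centers. Put $\omega(t)=\exp(3d\log^9t)$. For large $R$, the function $\log\omega$ is 1-Lipschitz on $[R,\infty)$. Let

$$W=\max_j|\beta_j|/\omega(|a_j|),$$

and let $i$ attain the maximum. Set $\ell=\lceil2|a_i|\rceil$ and $r=r_\ell$. For $|y|\le\ell+1$,

$$\sum_j|\beta_j|e^{-|y-a_j|^2/2}\le W\omega(\ell)\sum_je^{1+|y-a_j|-|y-a_j|^2/2}\le C\ell^{d+1}W\omega(\ell)=:S. \tag{7}$$

In particular $|\nabla v|\le CS$ on $B(0,\ell+1)$. Averaging over $B(a_j,r)$ and using (iii), we obtain

$$|v(a_j)|\le C\rho\,\ell^dr^{-2d}Mv(0)+CrS\qquad\text{for }|a_j|\le\ell. \tag{8}$$

Let $\mathbf G$ be the Gaussian matrix, at the given width, of the centers in $B(0,\ell)$. Rescaling to unit width only spreads the points apart. By (i), (ii) and Lemma 2.1, the least eigenvalue of $\mathbf G$ is at least $\exp(-C\log^8\ell)$. Lemma 2.2 then gives

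$$|\mathbf G^{-1}_{ij}|\le\exp\big(C\log^8\ell-c|a_i-a_j|/\log^4\ell\big). \tag{9}$$

Let $v^{\rm out}$ be the part of $v$ with centers outside $B(0,\ell)$. Then

$$\beta_i=\sum_{|a_j|\le\ell}\mathbf G^{-1}_{ij}\big(v(a_j)-v^{\rm out}(a_j)\big).$$

If $|a_j-a_i|\le\ell/4$, then $|a_j|\le3\ell/4$, and (7) gives $|v^{\rm out}(a_j)|\le e^{-\ell^2/32}S$. Otherwise we use $|v^{\rm out}(a_j)|\le S$ and the decay in (9). In both cases $|\mathbf G^{-1}_{ij}v^{\rm out}(a_j)|\le rS$ when $R$ is large. With (8), this yields

$$|\beta_i|\le e^{C\log^8\ell}\big(\rho\,r^{-2d}Mv(0)+rW\omega(\ell)\big).$$

On the other hand, $|a_i|\ge\ell/3$ gives $|\beta_i|\ge e^{-C\log^8\ell}W\omega(\ell)$. Since $\omega(\ell)=r^{-3d}$ and $r=\exp(-\log^9\ell)$, for large $R$ we get

$$W\le e^{C\log^8\ell}\big(\rho\,r^dMv(0)+rW\big)\le\tfrac12Mv(0)+\tfrac12W.$$

Hence $W\le Mv(0)$. All centers have $|a_j|>R$, so

$$|v(0)|\le W\sum_j\omega(|a_j|)e^{-|a_j|^2}\le e^{-R^2/2}Mv(0).\qquad\square$$

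**Proof of Theorem 2.1.** Projections are contractions. It therefore suffices to treat a countable dense set of Lipschitz targets, and we may assume $|f|\le1$.

(a) Fix $\eta$ and take $\delta,K$ from Lemma 2.3. Partition $\mathbf R^d$ into cubes of diameter $\delta\sigma_n/2$. Let $Q(x)$ be the cube containing $x$, and let $Z_n$ be the total mass of the cubes containing no center. Then

$$\|e_n\|\le\eta+K\sigma_n\operatorname{Lip}(f)+(K+1)Z_n^{1/2}.$$

It remains to show that $Z_n\to0$ almost surely. The $\sigma_n$-neighborhoods of the cubes have bounded overlap, so

$$\int\frac{\mu(B(x,\sigma_n))}{\mu(Q(x))}\,d\mu(x)\le C(\delta,d).$$

By Markov's inequality and the hypothesis, $n\mu(Q(x))\to\infty$ in measure. Thus $\mathbb EZ_n\le\int e^{-n\mu(Q(x))}d\mu\to0$.

All cubes of mass above $n^{-3/4}$ are occupied, except with probability $n^{3/4}e^{-n^{1/4}}$. Moving one center changes the contribution of the other cubes by at most $n^{-3/4}$. McDiarmid's inequality and the Borel–Cantelli lemma give $Z_n\to0$ almost surely.

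(b) We first show that holes occupy a fixed part of $X$, and then convert this into an error bound. All limits are taken along $\mathcal N$.

Measure lengths in units of $\sigma_n$ and put $\nu=n\mu$. Then $\nu(B(y,r))\le\rho_nr^s$, where $\rho_n=C_0n\sigma_n^s\le\rho$. For fixed $x$, and with $k=\lceil\log^2\ell\rceil$, conditions (i), (ii), (iii) fail with probabilities at most

$$C\ell^d(C\rho)^k/k!,\qquad\rho^2\ell^se^{-s\log^2\ell},\qquad C\ell^dr_\ell^d .$$

The first is a union bound over $C\ell^d$ balls of radius 3, and the second counts close pairs. For the third, cover $B(x,\ell)$ by $C(\ell/r_\ell)^d$ sets of diameter $r_\ell$. Any of these sets that contains a point violating (iii) has $\nu$-measure below $r_\ell^{2d}$.

For large $n$, conditioning on $B(x,R)$ being empty leaves the centers independent with law at most $2\mu$. The three bounds then hold with $\rho$ and $C$ doubled. If $R\ge R_1(d,s,\rho)$, their sum is at most $\ell^{-8d-2}$ for all $\ell\ge R$. The set $E_n$ of $R$-holes therefore satisfies

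$$\mathbb P(x\in E_n)\ge p_n:=(1-1/R)\,e^{-2\rho_nR^s}\qquad(x\in X).$$

Define $E_n'\supset E_n$ by requiring regularity only up to scale $L=n^{1/(4d)}$. Then $\mathbb E\mu(E_n'\setminus E_n)\le Cn^{-2}$. Moving one center changes $E_n'$ only within two balls of radius $L$, whose total $\mu$-measure is at most $2\rho n^{-3/4}$. By McDiarmid's inequality and Borel–Cantelli, every bounded measurable $\phi\ge0$ almost surely satisfies

$$\int_{E_n}\phi\,d\mu\ge p_n\int\phi\,d\mu-o(1). \tag{10}$$

Fix $R\ge\max(R_0,R_1)$ so large that $\eta=e^{-R^2/2}\le1/(4C_M)$. The maximal function does not depend on the unit of length. Let $F=\{2\eta Mf\le|f|\}$. The maximal inequality gives $\int_Ff^2d\mu\ge\frac34\|f\|^2$. On $E_n\cap F$, Lemma 2.4 gives

$$|f|\le|e_n|+\eta Mf_n\le|e_n|+\eta Me_n+|f|/2 .$$

Hence $\|f\mathbf 1_{E_n\cap F}\|\le3\|e_n\|$. Now (10) with $\phi=f^2\mathbf 1_F$ proves (b), with $\varepsilon=\frac14(1-1/R)^{1/2}e^{-\rho R^s}$.

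(c) Take $\rho=1$ and any large integer $R$. Since $\rho_n\to0$, (10) gives $\limsup\mu(X\setminus E_n)\le1/R$. Split $\|f_n\|^2=\int ff_n\,d\mu$ over $E_n$ and its complement. Lemma 2.4 and the maximal inequality yield

$$\|f_n\|\le C_Me^{-R^2/2}+\mu(X\setminus E_n)^{1/2}.$$

Let $n\to\infty$ and then $R\to\infty$.

Finally let $\mu$ be $s$-dimensional. If $n\sigma_n^s\to\infty$, then (a) applies. Otherwise (b) applies along a subsequence. □

Almost surely $D_n$ increases to $\operatorname{diam}X$. Rule (2) is therefore covered by $\sigma_n=\operatorname{diam}X/\sqrt n$, and we obtain the answer to the question in [8].

**Theorem 2.2.** *For $s$-dimensional $\mu$, the network with width rule (2) is universal if and only if $s<2$. If $s=2$, there is $\varepsilon(\mu)>0$ such that almost surely $\liminf\|e_n\|\ge\varepsilon(\mu)\|f\|$ for all $f$. If $s>2$, then almost surely $\|f_n\|\to0$ for all $f$.*

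**Remark 2.** If the width tends instead to a finite positive limit $\sigma$, the network is universal for every $\mu$, by a standard argument. The centers are almost surely dense in $X$. A function $h$ orthogonal to all the nodes of width $\sigma$ then satisfies $\iint G((x-y)/\sigma)h(x)h(y)\,d\mu\,d\mu=0$, so $h=0$. Any fixed finite combination of nodes depends continuously on the width.

**Remark 3.** The uniformity in (3) matters: there is no purely local version of (b) and (c). Let $d\ge4$ and spread mass $1/2$ uniformly on the unit sphere. Spread mass $2^{-k-1}$ uniformly on the grid $Y_k=h_k\{0,\dots,m_k\}^d$, where $m_1=1$ and $m_k=2\sum_{j<k}(m_j+1)^d$. Choose increasing $n_k$, independently of the $h_k$, so that the first $n_k$ centers include $Y_k$ with probability at least $1-2^{-k}$.

Let $P_k(x)=\prod|x-y|^2$, the product running over $y\in Y_1\cup\dots\cup Y_{k-1}$. The nodes centered in $Y_k$ span $G(x/\sigma)$ times the polynomials of degree at most $m_k$ in each of the variables $\sigma^2(e^{2h_kx_j/\sigma^2}-1)/(2h_k)$. These variables tend to $x_j$ as $h_k\to0$.

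So if the $h_k$ decrease fast enough, then almost surely, for large $k$ and $n_k\le n<n_{k+1}$, the network with rule (2) reproduces $P_k(x)e^{(1-|x|^2)/\sigma^2}$ within $1/k$ on the unit ball. These functions tend to zero uniformly on the grids and to a positive function on the sphere. A nonzero target carried by a component of dimension $d-1>2$ is thus approximated by centers at distance about one from it.

**Remark 4.** For densities on $\mathbf R^d$, the sufficiency of $n\sigma_n^d\to\infty$ is familiar from kernel regression [22]. The new parts of Theorem 2.1 are necessity, and sufficiency for arbitrary $\mu$ without normalizing the nodes. Lemma 2.1 follows the Fourier method of Narcowich and Ward [19]; see [13] for clustered points. The conjugation in Lemma 2.2 is the device of Combes and Thomas [5]. For general positive definite band matrices the decay length is of the order of the square root of the condition number [6], which would be too weak here. Approximate partitions of unity by scattered Gaussians, as in Lemma 2.3, were studied in [11].

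## 3. Tuned centers and uniform approximation

We first compare sampled centers with centers chosen freely for each target.

**Theorem 3.1.** *Let $Q=[-1,1]^d$ and $0<\sigma\le1$. Every network (1), with arbitrary centers in $\mathbf R^d$ and arbitrary weights, satisfies*

$$\|1-v\|_{L^2(Q)}\ge c\exp\big(-C(n\sigma^d)^{2/d}\big). \tag{11}$$

*Moreover, let $U\subset\mathbf R^d$ be open and let $f\in L^2(U)$ be nonzero. If the networks $v_n$ have $n$ nodes and widths $\sigma_n$ with $n\sigma_n^d$ bounded along a subsequence, then $\liminf\|f-v_n\|_{L^2(U)}>0$ along that subsequence.*

**Proof.** We construct (a) a nonnegative polynomial vanishing at the centers, and from it (b) a function supported in $Q$ and orthogonal to all the nodes.

(a) Let $m\ge4$. Equip the polynomials of degree less than $m$ in each variable with the product arcsine probability measure on $Q$. The sum of squares of an orthonormal basis is

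$$K(x)=\prod_{j=1}^d\Big(m+\sum_{k=1}^{m-1}\cos(2k\arccos x_j)\Big).$$

Thus $K\le(2m)^d$ on $Q$, and $K\ge(m/2)^d$ on $Q'=[-\frac14,\frac14]^d$.

Let $m^dP$ be the corresponding sum for the subspace vanishing at all centers. Then $K-m^dP$ is nonnegative and has arcsine integral at most $n$. Choosing $m=\lceil Cn^{1/d}\rceil$ with $C$ large, we obtain

$$P\ge0\text{ on }\mathbf R^d,\qquad P(a_j)=0,\qquad P\le2^d\text{ on }Q,\qquad\int_{Q'}P\,dx\ge c .$$

We also have $|\partial^\alpha P|\le2^d(Cm)^{|\alpha|}$ on $\frac12Q$. Indeed, a univariate polynomial of degree at most $2m$, bounded by one on $[-1,1]$, is bounded by $e^{Cm|\operatorname{Im}z|}$ for $|z|\le3/4$ by Bernstein's growth inequality. Cauchy's estimate on circles of radius $k/(8m)$ bounds its $k$th derivative on $[-\frac12,\frac12]$ by $(Cm)^k$. Apply this in each variable.

(b) Choose a smooth $h_0$ supported in $\frac12Q$, with $0\le h_0\le1$ and $h_0=1$ on $Q'$, such that $|\partial^\alpha h_0|\le(Cm)^{|\alpha|}$ whenever all $\alpha_j\le2m$. It is obtained by convolving the indicator of $\frac38Q$ with $2m$ product mollifiers supported in $\frac1{16m}Q$.

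Put $\kappa=\sigma^2/2$, and let $\Phi$ be $G(\cdot/\sigma)$ normalized to have integral one. The functions

$$h_t(x)=e^{t\cdot x-\kappa|t|^2/2}h_0(x-\kappa t)$$

satisfy $(\Phi*h_t)(a)=e^{t\cdot a}(\Phi*h_0)(a)$. Hence $h=P(\partial_t)h_t|_{t=0}$ is supported in $\frac12Q$ and satisfies $\Phi*h=P\cdot(\Phi*h_0)$. It follows that

$$\int hv=0,\qquad\int h\ge\int_QP\cdot(\Phi*h_0)\ge c .$$

Expanding $h_t$ in $t$ gives

$$h=\sum_{\alpha,\alpha'}\frac{(-\kappa)^{|\alpha|}(-\kappa/2)^{|\alpha'|}}{\alpha!\,\alpha'!}\,\partial^{\alpha+2\alpha'}P\;\partial^\alpha h_0 .$$

Only terms with all $\alpha_j\le2m$ occur, so $|h|\le2^de^{C\kappa m^2}$. The Cauchy–Schwarz inequality applied to $\int h(1-v)$ proves (11).

For general $f$, take a small cube around a Lebesgue point where $f\ne0$. After a fixed rescaling of $x$ and $f$, this cube is $Q$, and $\int_Q|f-1|$ is as small as we wish. Then

$$\int h\cdot\big(\Phi*(f\mathbf 1_Q)\big)=\int_QfP\cdot(\Phi*h_0)\ge c/2 .$$

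Along the subsequence, $h$ stays bounded and $\Phi*(f\mathbf 1_Q)\to f\mathbf 1_Q$ in $L^2$. Hence $\int h(f-v_n)\ge c/4$ for large $n$. □

**Remark 5.** On open sets in dimension $d\ge2$, rule (2) thus fails for every method of placing the centers in a bounded set, including clustering and gradient descent. For lattice centers, an error of the form (11) is the classical saturation error [17]. Ma et al. [15] prove related lower bounds for Gaussian mixture densities on the line, also by a rank argument. Theorem 3.1 allows signed weights and assumes nothing about the network outside $Q$.

We now turn to the maximum norm $\|\cdot\|_\infty$ on $X$.

**Theorem 3.2.** *Let $\mu$ have a density on $X=[0,1]^d$ lying between two positive constants, and let $\sigma_n\to0$. There are $c_*,C_*>0$, depending only on $d$ and these constants, such that the following holds with probability one for all $f\in C(X)$.*

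(a) *If $n\sigma_n^d\ge C_*\sqrt{\log n}$ for all large $n$, then $\inf_{v\in V_n}\|f-v\|_\infty\to0$.*

(b) *If $n\sigma_n^d\le c_*\sqrt{\log n}$ for all large $n$, then $\inf_{v\in V_n}\|f-v\|_\infty\to\|f\|_\infty$.*

**Proof.** Constants may now depend on the density bounds.

(a) We show that $V_n$ nearly contains every node centered in $X$. Let $m=\lfloor(\log n)^{1/d}\rfloor$. Partition $X$ into congruent cubes $Q$ with side between $(C_1\log n/n)^{1/d}$ and twice that value.

For a polynomial $P$ of degree at most $m$ and a measurable $E\subset Q$, the Remez inequality [4] states that

$$\sup_Q|P|\le(4d|Q|/|E|)^m\sup_E|P| .$$

So one of the two sets $\{\pm P\ge(8d)^{-m}\sup_Q|P|\}$ fills at least a quarter of $Q$. Such sets form a class of VC dimension at most $(m+1)^d\le2^d\log n$.

By the $\epsilon$-net theorem [2], $N\ge C(\epsilon)V$ independent points meet every set of probability at least $\epsilon$ in a class of VC dimension $V$, except with probability $e^{-c(\epsilon)N}$. Take $C_1$ large and apply Chernoff's bound to the number of centers in each cube. Almost surely, for all large $n$, every cube $Q$ and every such $P$ satisfy

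$$\sup_Q|P|\le(8d)^m\max_{a_j\in Q}|P(a_j)| .$$

By duality, each $y\in Q$ has weights $\lambda_j$, with $\sum|\lambda_j|\le(8d)^m$, such that $P(y)=\sum_{a_j\in Q}\lambda_jP(a_j)$ for all these $P$. This is the norming set method of [9].

Measure lengths in units of $\hat\sigma_n$. The cubes then have diameter $\ell$ with $\ell^2\le CC_*^{-2/d}m$. Put $\Lambda=8de^2$, and take $C_*$ so large that $3\Lambda^2\ell^2\le m$. For $a\in Q$ and complex $\zeta$ with $|\zeta|=\Lambda$, the entire extension of $G$ satisfies

$$|G(x-y-\zeta(a-y))|\le e^{3\Lambda^2\ell^2-|x-y|^2/2}.$$

By Cauchy's estimate, $a\mapsto G(x-a)$ differs on $Q$ from its Taylor polynomial of degree $m$ at $y$ by at most $\Lambda^{-m}e^{m-|x-y|^2/2}$. Therefore

$$\Big|G(x-y)-\sum_j\lambda_jG(x-a_j)\Big|\le e^{-m}e^{-|x-y|^2/2}\quad\text{for all }x. \tag{12}$$

For Lipschitz $f$ with $|f|\le1$, apply Lemma 2.3 with $A$ a finite $\delta$-net of $X$ in these units. Then replace each node by its approximation (12). The extra error is at most $C(\eta)e^{-m}$, which tends to zero. Since $\eta$ is arbitrary and Lipschitz functions are dense, (a) follows.

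(b) Measure lengths in units of $n^{-1/d}$, so that the width becomes $w=\hat\sigma_nn^{1/d}$. Call a unit lattice cube *$t$-tame* if it contains at most $t^{1/2}$ centers, each at distance at least $e^{-t^{1/4}}$ from all other centers. A given cube fails to be $t$-tame with probability at most $Ce^{-t^{1/4}}$. The same bound holds for a Poisson process of intensity $2n\mu$.

Almost surely, then, all cubes are $\log^5n$-tame for large $n$. Apply Lemma 2.1 to the points $a_j/w$, with $k=C\log^3n$ and $\delta=\exp(-2\log^{5/4}n)$. Since $\mathbf G\beta=(v(a_j))_j$, we obtain

$$\sup_{\mathbf R^d}|v|\le\sum_j|\beta_j|\le e^{C\log^{10}n}\|v\|_\infty\qquad(v\in V_n). \tag{13}$$

Let $T=(c_1\log n)^{1/d}$, and fix $t_0\ge1$ with $Ce^{-t_0^{1/4}}\le1/2$. Given $x$, put $t_Q=\operatorname{dist}(x,Q)/T$. Call $x$ *deep* if all cubes with $t_Q\le t_0$ are empty and all cubes with $t_0<t_Q\le\log^5n$ are $t_Q$-tame.

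These conditions are preserved when points are removed. For a Poisson process such events are positively correlated (the Harris inequality [12, Theorem 20.4]). For small $c_1$, they therefore hold together with probability at least

$$e^{-CT^d}\prod_{t_Q>t_0}\big(1-Ce^{-t_Q^{1/4}}\big)\ge e^{-C'T^d}\ge n^{-1/4}.$$

The Poisson process can be coupled to contain our $n$ centers, except with probability $e^{-cn}$. So $x$ is deep with probability at least $n^{-1/4}/2$.

Fix a closed ball $U$ in the interior of $X$. Moving one center changes the $\mu$-measure of the deep points in $U$ by at most $(\log n)^C/n$. By McDiarmid's inequality, $U$ almost surely contains a deep point $x$ for all large $n$. Every nonempty cube then has $t_Q>t_0$ and is $t_Q$-tame.

Move $x$ to the origin and rescale to unit width. Let $v\in V_n$ with $\|v\|_\infty\le1$. Let $W=\max_j|\beta_j|e^{-|a_j|^2/4}$ be attained at $i$, and put

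$$z=a_i/2,\qquad\beta_j'=\beta_je^{-|a_j-z|^2/2}.$$

The identity $|a|^2/4-|a-z|^2/2=|z|^2/2-|a-2z|^2/4$ shows that

$$\max_j|\beta'_j|=|\beta_i'|=We^{|a_i|^2/8}.$$

A Gaussian integration gives

$$|S_{\beta'}(\xi)|=(2/\pi)^{d/2}e^{|\xi|^2/2}\Big|\int v(y)e^{-|y-z|^2}e^{2\mathrm i\xi\cdot y}dy\Big|\le Ce^{|\xi|^2/2}.$$

For the inequality we used (13) and the convexity of $X$: the midpoint $z$ lies at least $n^{1/(2d)}$ widths from the complement of $X$ when $n$ is large.

Let $t=t_Q$ for the cube containing the $i$th center, so that $|a_i|\ge tT/w$. Apply (5) to the points $wa_j$ and the weights $\beta'$, with $k=Ct^{1/2}$ and $\delta=e^{-t^{1/4}}$. Here $m=Ct^{3/4}$, and we get

$$W\exp\Big(\frac{t^2T^2}{8w^2}\Big)\le\exp\big(C(1+w^2)t^2\big).$$

Taking $c_*$ small makes $w^2/T$ as small as we wish, and then $W\le1$. Every center is at distance at least $T/w$ from the origin, so tameness gives

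$$|v(0)|\le\sum_je^{-3|a_j|^2/4}\le CT^d\sum_{u\ge1}u^{d+1}e^{-3u^2T/4}=:\eta_n\to0 .$$

A best approximation $v$ to $f$ has $\|v\|_\infty\le2\|f\|_\infty$. Hence $\|f-v\|_\infty\ge\min_U|f|-2\eta_n\|f\|_\infty$. Letting $U$ range over all balls with rational center and radius proves (b). □

**Remark 6.** The existence of deep points does not depend on the width. When $n\sigma_n^d=C_*\sqrt{\log n}$, the centers therefore leave empty balls whose radius is of order $(\log n)^{1/(2d)}$ widths, and yet the network approximates every continuous function uniformly. A compactly supported activation could not do this.

## 4. Conclusion

This paper has answered the question of Huang and Chen on Lowe's network for Gaussian nodes and $s$-dimensional input distributions. With a common width tending to zero, sampled centers are universal in mean square exactly when $n\sigma_n^s\to\infty$, so the textbook rule succeeds only below dimension two. On open sets, tuned centers must satisfy the same condition. The failure there is thus caused by the width and not by the random choice of centers. For uniform approximation on a cube with a density bounded above and below, the threshold is $n\sigma_n^d\asymp\sqrt{\log n}$. The results concern approximation capability and do not address estimation from noisy samples or finite precision. The optimal constants $\varepsilon$, $c_*$ and $C_*$ are not determined here.
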